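# A Sharp Smoothness Threshold for the Subdifferentials of Pseudoconvex Max Functions

Claude

*Autonomous unpublished manuscript*

Castellani and Giuli showed that the Clarke subdifferential of a Lipschitz pseudoconvex function need not be pseudomonotone$_*$ in the original, stronger sense of Crouzeix, Marcotte and Zhu. We determine exactly how much smoothness removes this defect for finite maxima. Let $\omega$ be a concave modulus of continuity. On a Banach space of dimension at least two, the stronger property holds for all pseudoconvex maxima of finitely many $C^{1,\omega}$ functions if and only if
$$\liminf_{t\to0^+}\ \frac{1}{\log(1/\omega(t))}\int_t^1\frac{\omega(\tau)^2}{\tau}\,d\tau=0 .$$
The same condition decides whether, in this class, the Castellani–Giuli description of the solution set holds with positive multiples of subgradients alone. Thus Hölder gradients suffice, while for $\omega(t)=(\log(1/t))^{-\gamma}$ near $0$ a counterexample exists precisely when $\gamma\le1/2$. The property also fails for a weakly convex function and for a continuous selection of three $C^\infty$ functions, both pseudoconvex.

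Keywords: Pseudomonotone$_*$ map, pseudoconvex program, minimax problem, modulus of continuity

Mathematics Subject Classification: 47H04, 47H05, 26B25, 90C26

## 1. Introduction: pseudomonotone$_*$ subdifferentials

Throughout, $\mathbb X$ is a real Banach space and $\partial^\circ f$ is the Clarke subdifferential of a locally Lipschitz function $f:\mathbb X\to\mathbb R$. We write
$$N(x,C)=\{x^*\in\mathbb X^*:\langle x^*,z-x\rangle\le0\ \ \forall z\in C\},\qquad \operatorname{cone}A=\bigcup_{r>0}rA .$$
We call $f$ *pseudoconvex* when $f(y)<f(x)$ implies $\langle x^*,y-x\rangle<0$ for every $x^*\in\partial^\circ f(x)$. This holds exactly when $f$ is quasiconvex and all its stationary points are global minimizers [1, Theorem 4.1]. It also holds exactly when $T=\partial^\circ f$ is *pseudomonotone* [9], which means that $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,x-y\rangle\le0$ for $x^*\in T(x)$, $y^*\in T(y)$.

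The following strengthening comes from the analysis of cutting plane methods by Crouzeix, Marcotte and Zhu [5]. We use the name given to it in [3].

**Definition 1.1.** A pseudomonotone map $T:\mathbb X\rightrightarrows\mathbb X^*$ is *s–pseudomonotone$_*$* if $y^*\in\operatorname{cone}T(x)$ whenever
$$x^*\in T(x),\quad y^*\in T(y),\quad \langle x^*,y-x\rangle=\langle y^*,x-y\rangle=0. \tag{1}$$

Gradients of differentiable pseudoconvex functions have this property [5]. For Lipschitz functions, Hadjisavvas and Schaible obtained a weaker conclusion, in which the cone is enlarged at the zeros of $T$. Set
$$\hat T(x)=\begin{cases}\operatorname{cone}T(x),&\text{if }0\notin T(x),\\ N(x,L_{T,x}),&\text{if }0\in T(x),\end{cases}$$
where $L_{T,x}$ consists of the points $y$ such that $\langle y^*,x-y\rangle=0$ for some $y^*\in T(y)$.

**Theorem 1.2 ([6]).** *If $f$ is locally Lipschitz and pseudoconvex and $T=\partial^\circ f$, then (1) implies $y^*\in\hat T(x)$.*

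Let $C$ be closed and convex, and let $S$ be the solution set of
$$\min\{f(x):x\in C\}. \tag{2}$$
Castellani and Giuli [3, Theorem 3.5] deduced from Theorem 1.2 that, given $\bar x\in S$, the solutions are the points of $C$ at which $\hat T(x)\cap-N(x,C)$ takes the same value as at $\bar x$. This extends the results of Mangasarian [8] and of Burke and Ferris [2] for convex programs. They also constructed a Lipschitz pseudoconvex function on $\mathbb R^2$ whose subdifferential is not s–pseudomonotone$_*$ [3, Example 2.3]. That function is not Clarke regular, since it restricts to $\min\{t^2,|t|\}$ on the vertical axis.

Later work has treated quasiconvex objectives. Ivanov [7] proved that, for a $C^1$ quasiconvex function on $\mathbb R^n$, either the gradient vanishes on all of $S$ or it has a constant nonzero direction there. Suzuki and Kuroiwa [11] described $S$ through the Greenberg–Pierskalla subdifferential. To our knowledge, it has not been determined for which nonsmooth nonconvex objectives the enlargement $\hat T$ is really needed.

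We answer this question for the objectives of finite minimax problems. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing only at $0$. In particular, $\omega(t)/t$ is nonincreasing. A function $g$ is of class $C^{1,\omega}$ if it is Fréchet differentiable and, near each point, $\|\nabla g(x)-\nabla g(y)\|\le L\,\omega(\|x-y\|)$ for some $L$.

Let $\mathcal M_\omega$ be the family of functions $f=\max\{f_1,\dots,f_n\}$ with all $f_i$ of class $C^{1,\omega}$. For such a function [4, Proposition 2.3.12],
$$\partial^\circ f(x)=\operatorname{conv}\{\nabla f_i(x):f_i(x)=f(x)\}. \tag{3}$$
Pseudoconvexity will be required of $f$ only, and not of the pieces $f_i$. The decisive quantity is
$$\kappa(\omega)=\liminf_{t\to0^+}\ \frac{1}{\log(1/\omega(t))}\int_t^1\frac{\omega(\tau)^2}{\tau}\,d\tau\in[0,+\infty].$$

In Section 2 we construct, for every modulus with $\kappa(\omega)>0$, a pseudoconvex maximum of two $C^{1,\omega}$ functions for which Definition 1.1 fails. In Section 3 we prove that no such function exists in $\mathcal M_\omega$ when $\kappa(\omega)=0$, whatever the space and the number of pieces, and we draw the consequence for problem (2). Two further examples in Section 2 show that even $C^\infty$ pieces do not help if one allows infinite maxima or finite continuous selections.

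## 2. The failure of s–pseudomonotonicity$_*$

Points of the plane are written $z=(s,t)$. Each example below is a pseudoconvex function with two global minimizers $x,y$ on the horizontal axis such that
$$\partial^\circ f(x)=\{(0,0)\},\qquad (0,1)\in\partial^\circ f(y). \tag{4}$$
Then $x^*=(0,0)$ and $y^*=(0,1)$ satisfy (1), so $\partial^\circ f$ is not s–pseudomonotone$_*$.

The first two examples borrow a geometric idea from [3, Example 2.3]: straight level lines whose slope tends to zero much more slowly than the level. The new difficulty is to realize this picture with a prescribed regularity.

**Example 2.1.** Let $\kappa(\omega)>0$. We construct a pseudoconvex function $f=\max\{f_1,f_2\}$ satisfying (4), with $f_1,f_2$ of class $C^{1,\omega}$ and $f_2$ convex.

*Choice of the scales.* Put $\alpha_k=2^{-k}$ and $\omega_k=\omega(\alpha_k)$. There is $\Lambda>0$ such that
$$\log\frac1{\omega(t)}\le\Lambda\int_t^1\frac{\omega(\tau)^2}{\tau}\,d\tau$$
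for all small $t$. Fix $k_0$ so large that this holds for $t\le\alpha_{k_0}$, and that $\omega_{k_0}\le1$ and $\Lambda\omega_{k_0}^2\le1/4$. One more requirement on $k_0$ appears below. For $k\ge k_0$ define
$$m_{k_0}=1,\qquad d_k=\Lambda\omega_k^2m_k,\qquad m_{k+1}=m_k-d_k .$$
Then $m_{k+1}\ge\frac34m_k$, and for a constant $c$ independent of $k$,
$$m_k\le\exp\Big(-\Lambda\sum_{j=k_0}^{k-1}\omega_j^2\Big)\le\exp\Big(-\Lambda\int_{\alpha_k}^{\alpha_{k_0}}\frac{\omega(\tau)^2}{\tau}\,d\tau\Big)\le c\,\omega_k. \tag{5}$$
Hence $m_k\to0$ and $\sum_{j\ge k}d_j=m_k$.

Let $B(t)=\int_0^t\omega$. Concavity gives $t\omega(t)/2\le B(t)\le t\omega(t)$ and $B(\sqrt2\,t)\le2B(t)$. Therefore the numbers $\beta_k=B^{-1}(\alpha_k)$ satisfy
$$\alpha_k\le\beta_k\le2\alpha_k/\omega_k,\qquad \beta_{k+1}\le\beta_k/\sqrt2 .$$
Set $\sigma_k=\beta_k/m_{k+1}$. Since $\sigma_{k+1}/\sigma_k\le4/(3\sqrt2)<1$, the sequence $(\sigma_k)$ decreases to $0$. Moreover
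$$\sigma_k\ge\beta_k\ge\alpha_k,\qquad d_k\sigma_k\le3\Lambda\omega_k\alpha_k. \tag{6}$$

*Definition and smoothness of the pieces.* Fix $C^\infty$ functions $\theta,\zeta:\mathbb R\to[0,1]$ such that $\theta=1$ on $(-\infty,1/2]$, $\theta=0$ on $[1,\infty)$, $\zeta=1$ on $[-1,1]$ and $\zeta=0$ outside $(-2,2)$. Put
$$u_k(s,\alpha)=d_k\,s\,\zeta(s/\sigma_k)\,\theta(\alpha/\alpha_k),\qquad r(s,\alpha)=\alpha+s-\sum_{k\ge k_0}u_k(s,\alpha).$$
By (6), there is a constant $c_0$, depending only on $\theta$ and $\zeta$, with these properties:

- $\partial_su_k$ is bounded by $c_0d_k$ and has Lipschitz constant at most $c_0d_k/\alpha_k$.
- $\partial_\alpha u_k$ is bounded by $c_0\Lambda\omega_k$, has Lipschitz constant at most $c_0\Lambda\omega_k/\alpha_k$, and vanishes outside the strip $\alpha_{k+1}<\alpha<\alpha_k$.

The strips are disjoint. So the series and its first derivatives converge uniformly, and $r$ is $C^1$ with bounded gradient. We require $c_0\Lambda\omega_{k_0}\le1/2$, which gives $1/2\le\partial_\alpha r\le3/2$.

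Take two points at distance $h$, with $\alpha_n\le h<\alpha_{n-1}$ and $n>k_0$. At most two terms contribute to the increment of $\partial_\alpha r$. Each contributes $O(\omega_k\min\{1,h/\alpha_k\})=O(\omega(h))$. The increment of $\partial_sr$ is at most
$$2c_0\sum_{k\ge n}d_k+c_0\sum_{k<n}\frac{d_kh}{\alpha_k}\le2c_0m_n+2c_0m_n\sum_{k<n}\Big(\frac23\Big)^{n-k}\le6c_0m_n ,$$
which is $O(\omega(h))$ by (5). Thus $r$ is of class $C^{1,\omega}$.

Let $f_1(s,t)$ be the unique $\alpha$ with $r(s,\alpha)=t$. Its gradient is $(-\partial_sr,1)/\partial_\alpha r$, evaluated at $(s,f_1(s,t))$. Hence $f_1$ is Lipschitz and of class $C^{1,\omega}$. The function
$$f_2(s,t)=B(|t|)+B\big(\operatorname{dist}(s,[0,1])\big)$$
is convex, nonnegative and of class $C^{1,\omega}$. We take $f=\max\{f_1,f_2\}$.

*Sublevel sets of $f$.* For $\alpha>0$ put
$$\mu(\alpha)=1-\sum_{k\ge k_0}d_k\theta(\alpha/\alpha_k),\qquad H_\alpha=\{(s,t):t\le\alpha+\mu(\alpha)s\}.$$
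We claim that
$$\{f\le\alpha\}=\{f_2\le\alpha\}\cap H_\alpha. \tag{7}$$
Note that $f_1(s,t)\le\alpha$ is equivalent to $t\le r(s,\alpha)$. If $\alpha\ge\alpha_{k_0}$, then $r(s,\alpha)=\alpha+s$ and $\mu(\alpha)=1$, so (7) holds.

Let $\alpha_{k+1}\le\alpha<\alpha_k$ with $k\ge k_0$. Only the terms of index at most $k$ are then present, so $\mu(\alpha)\ge m_{k+1}$. A point of $\{f_2\le\alpha\}$ satisfies $t\le\beta_k$ and $s\ge-\beta_k\ge-\sigma_k$. If $|s|\le\sigma_k$, then $r(s,\alpha)=\alpha+\mu(\alpha)s$. If $s>\sigma_k$, then
$$r(s,\alpha)\ge\alpha+\mu(\alpha)s>m_{k+1}\sigma_k=\beta_k\ge t .$$
This proves (7). It also shows that a point $z$ with $f(z)=f_1(z)=\alpha>0$ lies on the boundary of $H_\alpha$, and that $\nabla f_1(z)$ is a positive multiple of the outer normal $(-\mu(\alpha),1)$.

*Pseudoconvexity of $f$.* Suppose $f(z')<f(z)=\alpha$. Then $\alpha>0$, and by (7) the point $z'$ is interior to $H_\alpha$. If $f_1(z)=\alpha$, it follows that $\langle\nabla f_1(z),z'-z\rangle<0$. If $f_2(z)=\alpha$, convexity gives $\langle\nabla f_2(z),z'-z\rangle\le f_2(z')-f_2(z)<0$. Pseudoconvexity now follows from (3).

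*Verification of (4).* We have $r(0,\alpha)=\alpha$ and $\partial_sr(0,0)=1-\sum_kd_k=0$. So $f_1(0,0)=f(0,0)=0$ and $\nabla f_1(0,0)=(0,1)$. On the other hand,
$$r(1,0)=\sum_kd_k\big(1-\zeta(1/\sigma_k)\big)>0,$$
so $f_1(1,0)<0$ and $f=f_2$ near $(1,0)$. Thus (4) holds with $x=(1,0)$ and $y=(0,0)$.

In the next example the function is *weakly convex*: on every disc it becomes convex after adding a multiple of $\|\cdot\|^2$. Such a function is locally the maximum of a compact family of quadratic functions [10, Theorem 10.33], and its proximal, Fréchet, limiting and Clarke subdifferentials coincide. So no subdifferential lying between the proximal and the Clarke subdifferential is s–pseudomonotone$_*$ for all Lipschitz pseudoconvex functions, in the local sense of Lipschitz continuity used here.

**Example 2.2.** Let $u=u(s,t)$ be the unique solution of
$$u^2(u+s)=|t|,\qquad u\ge\max\{0,-s\},$$
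and define the continuous semialgebraic functions
$$g=u^3+u^4,\qquad f(s,t)=\max\{g(s,t),-s\}.$$
The function $f$ is nonnegative and vanishes exactly where $u=0$, that is, on $[0,\infty)\times\{0\}$.

*Lipschitz continuity of $f$.* For $t>0$ the function $u$ is analytic, and $3u+2s\ge u>0$. Implicit differentiation gives
$$\nabla g=\rho\,(-u^2,1),\qquad \rho=\frac{u(3+4u)}{3u+2s}\in(0,3+4u]. \tag{8}$$
Since $g$ is even in $t$, both $g$ and $f$ are locally Lipschitz.

*Weak convexity of $f$.* Let dots denote derivatives along a line in $\{t>0\}$, and let $a=\dot s$. Differentiating $u^3+su^2=t$ twice, we obtain
$$\ddot g=(4u^2+2s\rho)\dot u^2-4a\rho\,u\dot u .$$
The half-plane $\{t>0\}$ is covered by three regions.

- Where $u<1/16$ and $s>-2u^3$, we have $\rho\le4$ and $2s\rho\ge-u^2$. Hence $\ddot g\ge3(u\dot u)^2-16|a||u\dot u|\ge-22a^2$.
- Where $u<1/16$ and $s\le-2u^3$, we have $g<-s$. Hence $f=-s$ nearby.
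- Where $u>1/20$, the Hessian of $g$ is bounded on bounded sets, because $3u^2+2su\ge u^2$.

Consequently, for each disc centred at the origin there is $\lambda>0$ such that $F=f+\lambda\|\cdot\|^2$ is locally convex, hence convex, on its open upper half. As $F$ is continuous, even in $t$ and nondecreasing in $|t|$, it is convex on the whole disc.

*Pseudoconvexity of $f$.* For $v>0$, the set $\{u\le v\}$ is the convex wedge $\{|t|\le v^2(v+s)\}$. So $g$ and $f$ are quasiconvex. Near a point where $u>0$, the quantity $\rho u^2$ is bounded away from $0$. By (8), every subgradient of $f$ at such a point has a negative first coordinate. Hence all stationary points are global minimizers.

*Verification of (4).* We have $f=g$ near $(0,t)$ for $t>0$, and there (8) gives $\nabla f(0,t)\to(0,1)$ as $t\to0^+$. We also have $f=g$ near $(1,0)$, and $\rho\to0$ as $(s,t)\to(1,0)$. So (4) holds with $x=(1,0)$ and $y=(0,0)$.

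The last example has finitely many smooth pieces, but they are not combined by a maximum.

**Example 2.3.** We construct a pseudoconvex function satisfying (4) whose value at each point is that of one of three $C^\infty$ functions.

Let $e(z)=\|z-(1,0)\|+\|z+(1,0)\|-2$. Let $\vartheta$ vanish on $(-\infty,0]$ and satisfy $\vartheta'(0)=0$ and $\vartheta''(\tau)=\exp(-1/\tau)$ for $\tau>0$. Then $g=\vartheta\circ e$ is convex, it vanishes exactly on $\Gamma=[-1,1]\times\{0\}$, and its other level sets are ellipses. It is $C^\infty$ even at the foci. Indeed, at distance $d$ from a focus we have $e\le2d$, the derivatives of $e$ grow at most like powers of $1/d$, and $\vartheta$ is flat at $0$.

For large $k$ put $t_k=2^{-k^2}$ and $z_k=(2^{-k},t_k)$. Since $\nabla e(z_k)=(O(t_k^2),(2+o(1))t_k)$, we can write $\nabla g(z_k)=\gamma_k(p_k,1)$ with $0<\gamma_k<1$. The numbers $\gamma_k$, $p_k$ and $g(z_k)$ are all $O(t_k)$. Define
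$$\ell_k(z)=\langle(p_k,1),z-z_k\rangle,\qquad h_k=g(z_k)+\varepsilon_k+\min\{\ell_k,\gamma_k\ell_k/2\}.$$
For $\varepsilon_k=0$, the convex function $g-h_k$ is positive except at $z_k$. This follows from $g\ge g(z_k)+\gamma_k\ell_k$ and the strict convexity of the ellipse. So we can choose $\varepsilon_k\in(0,t_k)$ such that $\{h_k\ge g\}$ is a compact subset of the open disc $D_k$ with centre $z_k$ and radius $t_k$. We take
$$f=\max\{g,\sup_kh_k\}.$$

*Pseudoconvexity of $f$.* The functions $h_k$ are uniformly Lipschitz, and each is an increasing function of an affine function. So $f$ is locally Lipschitz and quasiconvex. It vanishes on $\Gamma$. In $D_k$ it equals $\max\{g,h_k\}$, and all its subgradients there have a positive second coordinate. Near any other point outside $\Gamma$ it equals $g$. Hence it has no stationary point outside $\Gamma$.

*The smooth pieces.* Let $\xi$ be a $C^\infty$ function supported in $(3/4,5/4)$ and equal to $1$ on $[7/8,9/8]$. Put
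$$f_1=t+\sum_k\xi(2^ks)\big(g(z_k)+\varepsilon_k+\ell_k-t\big),\qquad f_2=\sum_k\xi(2^ks)\big(g(z_k)+\varepsilon_k+\gamma_k\ell_k/2\big).$$
On bounded sets, the derivatives of order $n$ of the $k$th terms are $O(2^{kn}t_k)$. So $f_1$ and $f_2$ are $C^\infty$. Since $h_k=\min\{f_1,f_2\}$ on $D_k$, the function $f$ is a selection of $g,f_1,f_2$.

*Verification of (4).* At points close to $z_k$ with $\ell_k<0$, the gradient of $f$ is $(p_k,1)$. These vectors tend to $(0,1)$. Near $(-1/2,0)$ we have $f=g$. So (4) holds with $x=(-1/2,0)$ and $y=(0,0)$.

## 3. The pseudoconvex minimax problem

We now show that Example 2.1 cannot be made smoother, even with more pieces or in more dimensions. The main step is a planar lemma. Its proof uses the classical device of touching a function by a barrier, as in proofs of maximum principles. Here each piece gets its own barrier, and the barriers are separated so that the contact can be seen on a single level curve of the maximum.

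**Lemma 3.1.** *Let $g=\max\{g_1,\dots,g_n\}$ be quasiconvex on $\mathbb R^2$, with all $g_i$ of class $C^{1,\omega}$. Assume that*

i) *for each $s\in(0,1]$ we have $g(s,0)=0$, and $g(s,t)=o(t)$ as $t\to0^+$;*

ii) *for some index $j$ we have $g_j(0,0)=0$ and $\nabla g_j(0,0)=(0,c)$ with $c>0$.*

*Then $\kappa(\omega)>0$.*

**Proof.** *Step 1: the pieces in a thin sector.* By i), every $g_i$ is nonpositive on $[0,1]\times\{0\}$. So if $g_i(0,0)=0$, then $\nabla g_i(0,0)=(-a_i,c_i)$ with $a_i\ge0$. Let $A$ be the set of those indices for which $g_i(0,0)=0$, $a_i=0$ and $c_i>0$. It is nonempty by ii). Put $w_i=1/c_i$ for $i\in A$.

We work in the sector
$$\Sigma=\{(s,t):0<s\le s_1,\ 0\le t\le\eta s\},$$
where $\eta\in(0,1]$ and then $s_1\in(0,1]$ are chosen small. On $\Sigma$ we have $\nabla g_i(s,t)=\nabla g_i(0,0)+O(\omega(s))$.

The pieces with $g_i(0,0)<0$ or $a_i>0$ are negative on $\Sigma$. For the remaining pieces outside $A$ we have $c_i\le0$ and $g_i(s,0)\le0$. Hence, for some constant $L\ge1$,
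$$g_i(s,t)\le L\,\omega(s)\,t\qquad\text{on }\Sigma,\text{ for }i\notin A. \tag{9}$$

Let $i\in A$. Then $\partial_tg_i\ge c_i/2$ on $\Sigma$, and $0\le-g_i(s,0)=O(s\omega(s))$. So $g_i(s,\cdot)$ has a unique zero $\varphi_i(s)$ in $[0,\eta s]$, and this zero depends continuously on $s$. It is positive, since otherwise $g(s,t)\ge c_it/2$ for small $t>0$, contrary to i). After enlarging $L$, we have
$$0<\varphi_i(s)\le L\,s\,\omega(s). \tag{10}$$
By the mean value theorem, and after enlarging $L$ again, $g_i(s,t)=(t-\varphi_i(s))/\tilde w$ for some $\tilde w>0$ with $|\tilde w-w_i|\le L\omega(s)$. Thus, for $(s,t)\in\Sigma$ and $\alpha>0$,
$$t\le\varphi_i(s)+\alpha(w_i-L\omega(s))\ \Longrightarrow\ g_i(s,t)\le\alpha, \tag{11}$$
$$t>\varphi_i(s)+\alpha(w_i+L\omega(s))\ \Longrightarrow\ g_i(s,t)>\alpha. \tag{12}$$

*Step 2: separation of the pieces.* Let $W_1>\dots>W_p$ be the distinct values of the $w_i$. The intervals $J_q=[64^qL/8,\ 8\cdot64^qL]$, $q=1,\dots,p$, are consecutive. So there is a concave piecewise affine function $h$ on $[0,\infty)$ with $h(0)=0$ and with slope $W_q$ on $J_q$.

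If $w_i=W_q$, put $\lambda_i=64^qL$, and let $\theta\mapsto k_i+\theta w_i$ be the affine function that agrees with $h$ on $J_q$. All these affine functions majorize $h$. Hence $k_i\ge0$, and
$$k_i+\theta w_i\le k_j+\theta w_j\qquad\text{for all }i,j\in A\text{ and }\theta\in[\lambda_i/8,8\lambda_i]. \tag{13}$$

*Step 3: the barriers.* Put $\Lambda=300L\max_i\lambda_i$. Choose $s_0\in(0,s_1/2]$ such that
$$\Lambda\,\omega(2s_0)^2\le1,\qquad (4k_i+\lambda_iw_i)\,\omega(s_0)\le1/2\quad\text{for all }i\in A.$$
On $(0,2s_0]$ define
$$E(s)=\exp\Big(-\Lambda\int_s^1\frac{\omega(\tau)^2}{\tau}\,d\tau\Big),\qquad \psi(s)=\int_0^sE,\qquad \chi(s)=\int_0^s\omega E,\qquad \psi_i=\psi+k_i\chi .$$
The functions $E$ and $\omega$ are nondecreasing, so $\psi$ and $\chi$ are convex. Also $E\le1$, and both $E(s)/s$ and $\omega(s)/s$ are nonincreasing. It follows that
$$\tfrac12sE(s)\le\psi(s)\le sE(s),\qquad \tfrac13s\omega(s)E(s)\le\chi(s)\le s\omega(s)E(s), \tag{14}$$
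and that $\psi(s)/s^2$ and $\chi(s)/s^3$ are nonincreasing.

For $s\le s_0$ write $s_\pm=s\pm s/2$. Then
$$\psi(s_\pm)\le\tfrac94\psi(s),\qquad \tfrac18\chi(s)\le\chi(s_\pm)\le4\chi(s). \tag{15}$$
On $[s_-,s_+]$ we have $\psi''(\tau)=\Lambda\omega(\tau)^2E(\tau)/\tau\ge\Lambda\omega(s)^2E(s)/(12s)$. Together with (14) and the convexity of $\chi$, this gives
$$\frac{\psi_i(s_-)+\psi_i(s_+)}2\ge\psi_i(s)+\frac{\Lambda}{96}\,\omega(s)\chi(s). \tag{16}$$

*Step 4: comparison.* Choose $\varepsilon\in(0,\eta/6]$ such that $\varepsilon\psi_j\le\varphi_j$ on $[s_0,2s_0]$ for all $j\in A$. We claim that these inequalities hold on all of $(0,2s_0]$.

Suppose they do not. Then
$$\delta=\sup\{\varepsilon\psi_j(\tau)-\varphi_j(\tau):j\in A,\ 0<\tau\le2s_0\}$$
is positive. Since $\psi_j(0^+)=0$ and $\varphi_j>0$, the supremum is attained, say at $j=i$ and $\tau=s<s_0$. Put
$$\alpha=\varepsilon\lambda_i\chi(s),\qquad t_\pm=\max\big\{0,\ \varepsilon\psi_i(s_\pm)-\delta+\alpha(w_i-2L\omega(s))\big\}.$$
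By (14), (15) and the choice of $s_0$,
$$t_\pm\le\varepsilon sE(s)\Big(\tfrac94+(4k_i+\lambda_iw_i)\omega(s)\Big)\le3\varepsilon sE(s)\le\eta s/2 .$$
So both points $(s_\pm,t_\pm)$ lie in $\Sigma$.

We show that $g(s_\pm,t_\pm)\le\alpha$. This is clear when $t_\pm=0$, so assume $t_\pm>0$. Note that $\omega(s_\pm)\le2\omega(s)$. For $j\notin A$, inequalities (9) and (14) give
$$g_j(s_\pm,t_\pm)\le6L\varepsilon\,s\omega(s)E(s)\le18L\varepsilon\chi(s)\le\alpha .$$
For $j\in A$, apply (13) with $\theta=\alpha/(\varepsilon\chi(s_\pm))$, which is admissible by (15). We obtain
$$\varepsilon\psi_i(s_\pm)+\alpha w_i\le\varepsilon\psi_j(s_\pm)+\alpha w_j\le\varphi_j(s_\pm)+\delta+\alpha w_j .$$
Hence $t_\pm\le\varphi_j(s_\pm)+\alpha(w_j-L\omega(s_\pm))$, and (11) yields $g_j(s_\pm,t_\pm)\le\alpha$.

Now consider the midpoint $(s,t)\in\Sigma$, where $t=(t_-+t_+)/2$. From (16) and the equality $\varepsilon\psi_i(s)-\delta=\varphi_i(s)$ we get
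$$t\ge\varphi_i(s)+\alpha\Big(w_i+\Big(\frac{\Lambda}{96\lambda_i}-2L\Big)\omega(s)\Big)>\varphi_i(s)+\alpha(w_i+L\omega(s)).$$
By (12), $g(s,t)>\alpha$. This contradicts the quasiconvexity of $g$, and the claim is proved.

*Step 5: conclusion.* The claim, together with (10) and (14), gives $\varepsilon E(s)/2\le L\omega(s)$ on $(0,2s_0]$. Equivalently,
$$\log\frac1{\omega(s)}\le\Lambda\int_s^1\frac{\omega(\tau)^2}{\tau}\,d\tau+\log\frac{2L}{\varepsilon}.$$
The left side tends to $+\infty$ as $s\to0^+$. Therefore $\kappa(\omega)\ge1/\Lambda$. $\square$

For problem (2) and $x\in C$, put
$$K(x)=\operatorname{cone}\partial^\circ f(x)\cap-N(x,C).$$
When $f$ is pseudoconvex, the minimum principle [3, Lemma 3.4] says that $x\in S$ if and only if $K(x)\ne\emptyset$. Our main result identifies the moduli for which $K$ can replace the larger map used in [3, Theorem 3.5].

**Theorem 3.2.** *Let $\omega$ be a modulus and let $\dim\mathbb X\ge2$. The following statements are equivalent.*

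a) *$\kappa(\omega)=0$.*

b) *For every pseudoconvex $f\in\mathcal M_\omega$, the map $\partial^\circ f$ is s–pseudomonotone$_*$.*

c) *For every pseudoconvex $f\in\mathcal M_\omega$, every closed convex set $C$ and every solution $\bar x$ of (2),*
$$S=\{x\in C:K(x)=K(\bar x)\}.$$

*If $\kappa(\omega)>0$, then b) and c) fail already for a maximum of two functions, one of them convex, with $C$ a segment.*

**Proof.** a) $\Rightarrow$ b). Let (1) hold for $T=\partial^\circ f$, and suppose that $y^*\notin\operatorname{cone}\partial^\circ f(x)$. By Theorem 1.2 we must have $0\in\partial^\circ f(x)$, so $x$ is a global minimizer. Pseudoconvexity and (1) give $f(y)\le f(x)$. Hence the whole segment $[x,y]$ consists of global minimizers.

Since $0\in\partial^\circ f(x)$, formula (3) shows that $\operatorname{cone}\partial^\circ f(x)$ is the set of nonnegative combinations of the finitely many active gradients at $x$. By Farkas' lemma there is $v\in\mathbb X$ such that
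$$\langle y^*,v\rangle>0,\qquad \langle\nabla f_i(x),v\rangle\le0\quad\text{whenever }f_i(x)=f(x).$$
Define
$$g_i(s,t)=f_i\big(y+s(x-y)+tv\big)-f(y),\qquad g=\max_ig_i .$$
The $g_i$ are of class $C^{1,\omega}$. The function $g$ is quasiconvex and nonnegative, and it vanishes on $[0,1]\times\{0\}$. The choice of $v$ gives $g(1,t)=o(t)$ as $t\to0^+$. For $s\in(0,1]$, the point $(s,st)$ lies between $(0,0)$ and $(1,t)$, so
$$0\le g(s,st)\le g(1,t)=o(t).$$
This is assumption i) of Lemma 3.1.

Next, write $y^*$ as a convex combination, with positive weights, of active gradients $\nabla f_i(y)$. Each of them satisfies $\langle\nabla f_i(y),x-y\rangle\le0$, because $f_i\le f_i(y)$ on $[x,y]$. Since $\langle y^*,x-y\rangle=0$, all these inequalities are equalities. Since $\langle y^*,v\rangle>0$, at least one of these gradients is positive on $v$. This is assumption ii). The lemma gives $\kappa(\omega)>0$, which contradicts a).

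b) $\Rightarrow$ c). We follow the argument of [3, Theorem 3.5]. If $K(x)=K(\bar x)$, then $K(x)$ is nonempty, and so $x\in S$.

Conversely, let $x\in S$. Take any $x^*\in\partial^\circ f(x)\cap-N(x,C)$ and any $\bar x^*\in\partial^\circ f(\bar x)\cap-N(\bar x,C)$. Both $\langle x^*,\bar x-x\rangle$ and $\langle\bar x^*,x-\bar x\rangle$ are nonnegative, so both vanish by pseudomonotonicity. By b), $x^*\in\operatorname{cone}\partial^\circ f(\bar x)$. Moreover $\langle x^*,z-\bar x\rangle=\langle x^*,z-x\rangle\ge0$ for all $z\in C$. Thus $K(x)\subseteq K(\bar x)$, and the opposite inclusion follows by symmetry.

c) $\Rightarrow$ a). Assume $\kappa(\omega)>0$. Let $f$ be the function of Example 2.1, and let $P:\mathbb X\to\mathbb R^2$ be a continuous linear surjection. Then $f\circ P$ is the maximum of two $C^{1,\omega}$ functions, one of them convex. By (3), its subdifferential at $z$ is $P^*\partial^\circ f(Pz)$, so it is pseudoconvex.

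Choose $x,y$ with $Px=(1,0)$ and $Py=(0,0)$, and let $C=[x,y]$. Both points solve (2) for the objective $f\circ P$. By (4), $K(x)=\{0\}$, whereas $K(y)$ contains the nonzero functional $P^*(0,1)$. So c) fails for this function. The pair $x^*=0$, $y^*=P^*(0,1)$ shows that b) fails as well. $\square$

We finish by evaluating the criterion on the usual scales of smoothness.

**Corollary 3.3.** *Let $\dim\mathbb X\ge2$.*

i) *Let $f$ be a maximum of finitely many functions of class $C^{1,\gamma}$ for some $\gamma\in(0,1]$, for instance of class $C^2$. Then $f$ is pseudoconvex if and only if $\partial^\circ f$ is s–pseudomonotone$_*$. In that case $S=\{x\in C:K(x)=K(\bar x)\}$ for every closed convex $C$ and every $\bar x\in S$.*

ii) *If $\omega(t)=(\log(1/t))^{-\gamma}$ near $0$, with $\gamma>0$, then the statements of Theorem 3.2 hold if and only if $\gamma>1/2$.*

iii) *The statements of Theorem 3.2 hold whenever $\int_0^1\omega(\tau)^2\,d\tau/\tau<\infty$, but this condition is not necessary.*

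**Proof.** If the integral in iii) converges, then $\kappa(\omega)=0$. This covers $\omega(t)=t^\gamma$ and the case $\gamma>1/2$ of ii). The "if" part of i) holds because a pseudomonotone subdifferential forces pseudoconvexity [9].

In ii), we have $\log(1/\omega(t))=\gamma\log\log(1/t)$. The integral from $t$ to $1$ grows like $\log\log(1/t)$ for $\gamma=1/2$, and like a positive power of $\log(1/t)$ for $\gamma<1/2$. So $\kappa(\omega)=2$ in the first case and $\kappa(\omega)=+\infty$ in the second.

Finally, take a modulus equal to $\big(\log(1/t)\log\log(1/t)\big)^{-1/2}$ near $0$. The integral diverges like $\log\log\log(1/t)$, while $\log(1/\omega(t))\sim\frac12\log\log(1/t)$. Hence $\kappa(\omega)=0$. $\square$
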